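\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{theoremP}{Theorem}
\renewcommand{\thetheoremP}{P\arabic{theoremP}}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\LS}{\mathrm{LS}}

\title{\textbf{The asymptotic law of sequential estimators of a two-dimensional chirp signal model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chirp models with several components are usually estimated by fitting and subtracting one component at a time. On the strength of a number-theoretic conjecture, such procedures have been asserted to be as efficient as joint least squares. We determine their actual behaviour in the two-dimensional (2-D) model, both for sequential least squares and for the faster row--column procedure of Grover, Kundu and Mitra. For almost all parameter values, neither attains the least squares rate. The normalised error is a Gaussian vector plus an explicit quadratic expression in theta sums. We obtain its limit law and covariance, and show that the procedures are not equivalent: their tail exponents are $6$ and $3$, and they miss the least squares rate by the powers $1/6$ and $1/3$ of a logarithm. We also characterise the frequency rates at which sequential least squares can be efficient, in terms of a planar set of Hausdorff dimension $3/2$. Finally, we prove that repeating the row--column fits restores efficiency, with no conjecture.
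\end{abstract}

\section{Introduction}
We consider the 2-D chirp model with $p$ components,
\begin{equation}\label{model}
\begin{split}
y(m,n)&=\sum_{k=1}^p s_k(m,n)+X(m,n);\qquad m=1,\ldots,M;\ n=1,\ldots,N,\\
s_k(m,n)&=A_k\cos(\alpha_km+\beta_km^2+\gamma_kn+\delta_kn^2)+B_k\sin(\alpha_km+\beta_km^2+\gamma_kn+\delta_kn^2).
\end{split}
\end{equation}
Each component has amplitudes $A_k,B_k$, frequencies $\alpha_k,\gamma_k$ and frequency rates $\beta_k,\delta_k$, and $X$ is an i.i.d.\ noise field. Joint least squares requires a search in $4p$ dimensions, so in practice the components are removed one after another. The question is whether anything is lost by doing so.

For sinusoids nothing is lost, as Prasad et al.\ \cite{PKM} proved. Lahiri et al.\ \cite{LKM} carried the method over to 1-D chirps. Their proof of efficiency assumes a conjecture to the effect that weighted inner products of distinct chirps of length $n$ are $o(\sqrt n)$. Grover et al.\ \cite{GKM} reduced each step of the 2-D problem to one search over the columns and one over the rows. Relying on \cite{LKM}, they concluded in their Theorems 8 and 9 that the resulting estimators have the normal limit of the least squares estimators (LSEs). Later work treats a product term \cite{Shukla} and general polynomial phases \cite{Do}, in both cases for a single component.

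The conjectured cancellation does not occur. Hardy and Littlewood \cite{HL} showed that a quadratic exponential sum with an irrational leading coefficient is not $o(\sqrt n)$. The distribution of such sums was found by Jurkat and van Horne \cite{JvH}, Marklof \cite{M} and Cellarosi and Marklof \cite{CM}, and their almost sure growth by Fiedler et al.\ \cite{FJK} and Fedotov and Klopp \cite{FK}. These results alone do not decide the 2-D problem. There the sums occur in products, one factor of which may be small whenever the other is not, and their arguments are linearly dependent when $p\geqslant3$. As far as we know, the behaviour of the estimators has not been determined before. Our contributions are the following.
\begin{enumerate}
\item We find the limit laws of both sequential procedures, for any $p$. In mean square, an unfitted component acts as white noise of the same power. The row--column procedure has a second error term, which has heavier tails and is not reduced by observing more columns.
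\item We find the exact logarithmic exponents in their rates of convergence. In particular, Theorems 8 and 9 of \cite{GKM} fail at almost every parameter value, for every component but the last. The one-component limit laws of that paper are confirmed.
\item We characterise the frequency rates at which sequential least squares can be efficient. In one dimension they are rational multiples of $\pi$. In two dimensions there is also a fractal set of irrational ones.
\item We prove that the row--column fits become efficient when they are iterated, for images of any shape.
\end{enumerate}

Section 2 collects the known results that we use. Section 3 states the properties of the sequential estimators, and Section 4 gives the corrected procedure. Section 5 compares the theory with the simulations in \cite{GKM}, and Section 6 concludes. The proofs are in the appendices.

\section{Preliminary Results}
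We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, $U\ll V$ for $U=O(V)$, and $U\asymp V$ for $U\ll V\ll U$. For $\zeta=(\alpha,\beta)$ put $u_\zeta(m)=e^{i(\alpha m+\beta m^2)}$ and
\[
S_M(\zeta)=\sum_{m=1}^Mu_\zeta(m),\qquad
\Theta_M(f;\zeta)=\frac1{\sqrt M}\sum_{m=1}^Mf\Big(\frac mM\Big)u_\zeta(m),\qquad
T_M(\zeta)=\max_{t\leqslant M}\frac{|S_t(\zeta)|}{\sqrt M}.
\]
Partial summation gives $|\Theta_M(f;\zeta)|\ll\|f\|_{C^1}T_M(\zeta)$.

\subsection{Quadratic Exponential Sums}
\begin{theoremP}\label{P1}
Let $\zeta=2\pi(a_1/q+\theta_1,\,a_2/q+\theta_2)$, where $a_1,a_2$ and $q\geqslant1$ are integers, $\gcd(a_2,q)=1$, $|\theta_1|\leqslant1/(2q)$ and $|\theta_2|\leqslant1/(qM)$. Then
\[
S_M(\zeta)=\frac{\cG}{q}\int_0^Me^{2\pi i(\theta_1t+\theta_2t^2)}dt+O\Big(\sqrt{q+q|\theta_2|M^2}\Big),\qquad
\cG=\sum_{m=1}^qe^{2\pi i(a_1m+a_2m^2)/q}.
\]
Here $|\cG|\in\{0,\sqrt q,\sqrt{2q}\}$, and $|\cG|=\sqrt q$ for odd $q$.
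\end{theoremP}
\begin{proof} See \cite{FJK} and \cite{V}. The values of the Gauss sum are classical. \end{proof}

\begin{theoremP}\label{P2}
For almost every $\zeta$, $\limsup_{M}|\Theta_M(1;\zeta)|/(\log M)^{1/6}=\infty$.
\end{theoremP}
\begin{proof} This is a case of Theorem 0.1 of \cite{FK}. \end{proof}

\subsection{The Theta Process}
\begin{theoremP}\label{P3}
Let $G$ be the Jacobi group, the semidirect product of the universal cover of $\mathrm{SL}_2(\mathbb R)$ and the Heisenberg group. There is a lattice $\Gamma$, with invariant probability $\mu$ on $\mathcal X=\Gamma\backslash G$, having the following properties.
\begin{enumerate}
\item[(a)] $G$ has a one-parameter subgroup $\mathsf a_t$ whose unstable horospherical subgroup is $\{\mathsf n(\zeta)\}\cong\mathbb R^2$, with $\mathsf n(\alpha,\beta)\mathsf a_t=\mathsf a_t\mathsf n(e^t\alpha,e^{2t}\beta)$. The flows $\mathsf a_t$ and $\mathsf n(0,s)$ on $(\mathcal X,\mu)$ are mixing.
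\item[(b)] There is a linear map $f\mapsto\vartheta(f)$ from $C_c^\infty(0,1)$ to continuous functions on $\mathcal X$ such that $\Theta_M(f;\zeta)$ is the value of $\vartheta(f)$ at $\Gamma\mathsf n(\zeta)\mathsf a_{\log M}$.
\item[(c)] This map extends to an isometry from $L^2(0,1)$ into $L^2(\mu)$. The law of the process $\vartheta$ is unchanged on multiplication by a constant of modulus one.
\end{enumerate}
\end{theoremP}
\begin{proof} See \cite{M} and \cite{CM}. Mixing follows from the Mautner phenomenon and the Howe--Moore theorem. \end{proof}

We call $\vartheta$ the theta process.

\subsection{Diophantine Sets}
Define
\[
\lambda_M(\beta)=\min_{q\geqslant1}\max\Big\{\frac qM,\ M\Big\|\frac{q\beta}{2\pi}\Big\|\Big\},\qquad
\mathcal D=\Big\{(\beta,\delta):\lim_{M\to\infty}\lambda_M(\beta)\lambda_M(\delta)=0\Big\}.
\]
We have $\lambda_M\leqslant1$ by Dirichlet's theorem, and $\lambda_N\asymp\lambda_M$ when $N\asymp M$. If $\beta\in\pi\mathbb Q$, then $\lambda_M(\beta)\to0$. Otherwise $\lambda_M(\beta)\geqslant1/2$ whenever $M$ is a continued fraction denominator of $\beta/2\pi$. The number $\lambda_M(\beta)$ is the length of the shortest vector of a lattice moving under the geodesic flow. Thus $\mathcal D$ describes the divergent trajectories on a product of two modular surfaces.

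\begin{theoremP}\label{P4}
(a) The set $\mathcal D$ has Hausdorff dimension $3/2$.

(b) If $(q_l)$ is a sequence of positive integers with $q_{l+2}\geqslant2q_l$, then $\{x:\inf_l\|q_lx\|>0\}$ is winning for Schmidt's game, with a parameter not depending on the sequence. Hence a finite intersection of translates of such sets meets every interval in an uncountable set.
\end{theoremP}
\begin{proof} See \cite{C} for (a). For (b), apply \cite{BFK} to the even and the odd terms. \end{proof}

\section{Sequential Estimators of the Multiple-Component Model}
Write $\xi_k=(\alpha_k,\beta_k)$, $\eta_k=(\gamma_k,\delta_k)$ and $c_k=A_k-iB_k$, so that $s_k=\Re[c_ku_{\xi_k}(m)u_{\eta_k}(n)]$. We also use negative indices, with $c_{-k}=\bar c_k$, $\xi_{-k}=-\xi_k$ and $\eta_{-k}=-\eta_k$.

\subsection{The Procedures and the Assumptions}
Fix a compact search region $\Omega\subset(0,2\pi)\times(0,\pi/2)$. The restriction on the frequency rate removes the alias $(\pi-\alpha,\pi-\beta)$. One component can be fitted to a data matrix in two ways.
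\begin{description}
\item[Least squares (LS) fit:] Minimise the residual sum of squares of $\Re[c\,u_\xi(m)u_\eta(n)]$ over $c\in\mathbb C$ and $\xi,\eta\in\Omega$.
\item[Row--column (RC) fit \cite{GKM}:] Regress each column separately on $\Re u_\xi$ and $\Im u_\xi$, and choose $\xi\in\Omega$ to minimise the total residual sum of squares. Choose $\eta$ from the rows in the same way. Then estimate $c$ by linear regression on the whole matrix.
\end{description}
The sequential LS and RC procedures obtain $\hat s_k$ by applying the corresponding fit to $y-\sum_{j<k}\hat s_j$, for $k=1,\ldots,p$. All the theorems below are under the following assumptions, with $\min\{M,N\}\to\infty$.

\begin{assumption}\label{A1}
The $X(m,n)$ are i.i.d., with mean zero, variance $\sigma^2>0$ and $EX^4<\infty$.
\end{assumption}
\begin{assumption}\label{A2}
All $\xi_k,\eta_k$ with $1\leqslant k\leqslant p$ are interior points of $\Omega$, and $|c_1|>\cdots>|c_p|>0$.
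\end{assumption}
\begin{assumption}\label{A3}
For distinct $j,l\in\{\pm1,\ldots,\pm p\}$, neither $\xi_j-\xi_l$ nor $\eta_j-\eta_l$ belongs to $\pi\mathbb Q^2$.
\end{assumption}
Assumption \ref{A3} makes the components asymptotically orthogonal along rows and columns. It places no condition on the quality of rational approximation.

The scaled error of the $k$th component is $e_k=(\hat c_k-c_k,h_k,h_k')$, where
\[
h_k=\big(M(\hat\alpha_k-\alpha_k),\,M^2(\hat\beta_k-\beta_k)\big)^\top,\qquad
h_k'=\big(N(\hat\gamma_k-\gamma_k),\,N^2(\hat\delta_k-\delta_k)\big)^\top.
\]
We call a procedure \emph{efficient} if, for every $k$, $\sqrt{MN}\,e_k$ has the limit law that it has for the LSE when the other components are absent. We state our results for $E_k=\sqrt{MN}\,h_k$; those for $h_k'$ follow by exchanging the axes. Put
\[
w(x)=\begin{bmatrix}x-\frac12\\ x^2-\frac13\end{bmatrix},\qquad V=\int_0^1ww^\top,\qquad g=V^{-1}w,\qquad
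\Sigma_k=\frac{V^{-1}}{|c_k|^2}=\frac2{|c_k|^2}\begin{bmatrix}96&-90\\-90&90\end{bmatrix}.
\]
The assertion of \cite{GKM} is that $E_k^{\RC}$ converges in distribution to $\mathcal N_2(0,2\sigma^2\Sigma_k)$.

\subsection{Consistency and Stochastic Expansion}
Define the non-random vectors
\begin{align*}
L_k&=\sum_{k<|j|\leqslant p}\Im\Big[\frac{c_j}{c_k}\,\Theta_M(g;\xi_j-\xi_k)\,\Theta_N(1;\eta_j-\eta_k)\Big],\\
Q_k&=\sum_{k<|j|\leqslant p}\Big|\frac{c_j}{c_k}\Big|^2\Im\Big[\Theta_M(g;\xi_j-\xi_k)\,\overline{\Theta_M(1;\xi_j-\xi_k)}\Big].
\end{align*}
Let $\cT$ and $\cT'$ be the maxima of $T_M(\xi_j-\xi_l)$ and $T_N(\eta_j-\eta_l)$ over $|j|\ne|l|$, taken as zero if $p=1$. Put $\cB=\sqrt{N/M}\,\cT^2+\sqrt{M/N}\,\cT'^2$, so that $\cT\cT'\leqslant\cB$.

\begin{theorem}\label{T1}
For both procedures and every $k$, $e_k\to0$ in probability. Moreover,
\begin{align*}
E_k^{\LS}&=Z_k+L_k+o_P(1+\cT\cT'),\\
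E_k^{\RC}&=Z_k+L_k+\sqrt{N/M}\;Q_k+o_P(1+\cB),
\end{align*}
where $Z_k$ is linear in the noise and $Z_k\xrightarrow{d}\mathcal N_2(0,2\sigma^2\Sigma_k)$.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

The term $Q_k$ is the cost of giving each column its own amplitudes. An unfitted component tilts the criterion of every column in the same direction, so this effect does not average out over the columns.

\subsection{Asymptotic Distribution}
Let $\vartheta_j,\vartheta_j'$, for $k<|j|\leqslant p$, be independent theta processes, and let $Z\sim\mathcal N_2(0,2\sigma^2\Sigma_k)$ be independent of them. Put
\[
\mathcal L_k=\sum_{k<|j|\leqslant p}\Im\Big[\frac{c_j}{c_k}\vartheta_j(g)\vartheta_j'(1)\Big],\qquad
\mathcal Q_k=\sum_{k<|j|\leqslant p}\Big|\frac{c_j}{c_k}\Big|^2\Im\Big[\vartheta_j(g)\overline{\vartheta_j(1)}\Big].
\]
The vectors $L_k$ and $Q_k$ keep oscillating as $M$ grows. A limit law therefore requires an average, over either the sample size or the parameters. The two averages give the same law.

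\begin{theorem}\label{T2}
Fix the amplitudes, $k<p$ and $\nu>0$, and let $N=\lceil\nu M\rceil$.
\begin{enumerate}
\item[(a)] We have
\[
E_k^{\LS}\xrightarrow{d}Z+\mathcal L_k,\qquad E_k^{\RC}\xrightarrow{d}Z+\mathcal L_k+\sqrt\nu\,\mathcal Q_k
\]
in each of the following settings:
\begin{enumerate}
\item[(i)] the non-linear parameters are fixed outside a Lebesgue null set, $M$ is drawn from $\{3,\ldots,M_*\}$ with probability proportional to $1/M$, and $M_*\to\infty$;
\item[(ii)] the non-linear parameters are drawn from any fixed density, and $M\to\infty$.
\end{enumerate}
\item[(b)] Both limits have mean zero. Their covariance matrices are, respectively,
\[
\Big(2\sigma^2+\sum_{j=k+1}^p|c_j|^2\Big)\Sigma_k\qquad\text{and}\qquad
\Big(2\sigma^2+\sum_{j=k+1}^p|c_j|^2+\nu\sum_{j=k+1}^p\frac{|c_j|^4}{|c_k|^2}\Big)\Sigma_k.
\]
\item[(c)] The LS limit has a finite absolute moment of order $s>0$ if and only if $s<6$. The probability that the RC limit exceeds $R$ in norm is $\asymp R^{-3}$ as $R\to\infty$.
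\item[(d)] In setting (ii), if instead $N/M\to\infty$, then $Mh_k^{\RC}\xrightarrow{d}\mathcal Q_k$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

By (b), the relative efficiency of either procedure tends to zero with $\sigma$. By (d), the RC error in $\alpha_k$ stays of order $M^{-2}$ however many columns are observed, whereas the least squares rate is $M^{-3/2}N^{-1/2}$.

\subsection{Rates of Convergence}
The next result involves no averaging.

\begin{theorem}\label{T3}
Fix the amplitudes, $k<p$ and $\nu>0$, and let $N=\lceil\nu M\rceil$. For almost all values of the non-linear parameters,
\[
E_k^{\LS}=O_P\big((\log M)^s\big)\iff s>\tfrac16,\qquad\qquad
E_k^{\RC}=O_P\big((\log M)^s\big)\iff s>\tfrac13.
\]
In particular, neither sequence is bounded in probability.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\subsection{The Exceptional Frequency Rates}
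Call a sequence of sizes $(M,N)$ \emph{balanced} if $M\asymp N$. Consider the condition
\begin{equation}\label{cond}
(\beta_j-\beta_k,\ \delta_j-\delta_k)\in\mathcal D\quad\text{and}\quad(\beta_j+\beta_k,\ \delta_j+\delta_k)\in\mathcal D\qquad\text{for all }1\leqslant k<j\leqslant p.
\end{equation}

\begin{theorem}\label{T4}
Let $p\geqslant2$.
\begin{enumerate}
\item[(a)] If \eqref{cond} fails, then for every choice of the frequencies there is a balanced sequence along which sequential LS is inefficient for almost all amplitudes.
\item[(b)] If \eqref{cond} holds, then for a dense set of frequencies sequential LS is efficient for all amplitudes and along all balanced sequences.
\item[(c)] If the $\beta_k$ are distinct rational numbers and so are the $\delta_k$, then the conclusion of (a) holds for both procedures.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

The pairs with a coordinate in $\pi\mathbb Q$ form a set of dimension one, while $\mathcal D$ has dimension $3/2$. Efficiency is thus possible at irrational rates, when the two axes take turns in supplying the cancellation. This cannot happen in the 1-D model of \cite{LKM}. There the same proofs, with the second axis deleted, give (a) and (b) with \eqref{cond} replaced by $\beta_j\pm\beta_k\in\pi\mathbb Q$.

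\section{An Efficient Row--Column Procedure}
\subsection{Proposed Algorithm}
The terms $L_k$ and $Q_k$ come from components that have not yet been subtracted. This suggests cyclic re-estimation, as in the RELAX algorithm of Li and Stoica \cite{LS} for sinusoids.
\begin{description}
\item[Step 1:] Obtain $\hat s_1,\ldots,\hat s_p$ by the sequential RC procedure.
\item[Step 2:] For $k=1,\ldots,p$ in turn, replace $\hat s_k$ by the RC fit to $y-\sum_{j\ne k}\hat s_j$. We call this a sweep.
\item[Step 3:] Stop after $\lceil\log(MN)\rceil$ sweeps.
\end{description}
Every search in this algorithm is two-dimensional.

\subsection{Asymptotic Distribution}
\begin{theorem}\label{T5}
The algorithm is efficient at every parameter value satisfying Assumptions \ref{A2} and \ref{A3}, with no restriction on $M/N$. For almost all values of the non-linear parameters, one sweep is enough along balanced sequences.
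\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\section{Comparison with Published Numerical Experiments}
Case II of \cite{GKM} has $p=2$, $|c_1|^2=41$, $|c_2|^2=13$ and $M=N$. Its frequency rates are rational, as in Theorem \ref{T4}(c). For $\sigma=0.1$, Tables 5--8 of that paper give the following ratios of the mean squared error of the RC estimators to the asserted asymptotic variance.
\begin{center}
\begin{tabular}{c|cccc}
\hline
$M=N$&25&50&75&100\\ \hline
$\hat\alpha_1$&12&26&1.0&674\\
$\hat\gamma_1$&546&2993&2669&586\\ \hline
\end{tabular}
\end{center}
The ratios fluctuate widely and show no tendency towards one. Their average is about $940$, and the factor given by Theorem \ref{T2}(b) is $857$.

Theorem \ref{T1} also predicts individual biases. Take $M=N=25$, and replace $g$ by the corresponding weights of a quadratic regression on 25 points. The leading terms for $\hat\gamma_1$ are then about $0.005$ for LS and $0.010$ for RC. The biases reported in \cite{GKM} are $0.0065$ and $0.0114$. These comparisons are illustrative and are not used in the proofs.

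\section{Concluding Remarks}
For typical chirps, the interference between components is of the same order as the effect of the noise. One-pass sequential estimation therefore has an error floor and a heavy-tailed law. The reduction to rows and columns costs nothing for a single component. With several components it increases the variance, halves the tail exponent and worsens the rate. Refitting removes all these losses.

Two questions remain open. We have characterised the exceptional frequency rates for sequential LS but not for RC, where the terms $j$ and $-j$ of $Q_k$ may cancel. We have also not treated the product term of \cite{Shukla}, for which the relevant sums are the Siegel theta sums studied in \cite{GMO}.

\section*{Appendix A}
Put $I(f;h)=\int_0^1f(x)e^{i(h_1x+h_2x^2)}dx$, where $h_1,h_2$ denote the coordinates of a vector $h$. Let $I^*(h)$ be the supremum over $t\leqslant1$ of $|\int_0^te^{i(h_1x+h_2x^2)}dx|$. Van der Corput's estimates give $I^*(h)\ll(1+|h|)^{-1/2}$, and $I^*(h)\ll1/|h_1|$ if $|h_1|\geqslant4|h_2|$.

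In the notation of Theorem \ref{P1}, let $h=2\pi(M\theta_1,M^2\theta_2)$ and $\rho=(q/M)(1+|h_2|)$. That theorem and partial summation give, for fixed $f\in C^1$,
\begin{equation}\label{arc}
\Theta_M(f;\zeta)=\frac{\cG\sqrt M}{q}I(f;h)+O(\sqrt\rho),\qquad T_M(\zeta)\ll\sqrt{M/q}\;I^*(h)+\sqrt\rho.
\end{equation}
The \emph{standard representation} of $\zeta$ at $M$ takes for $q$ the least minimiser in the definition of $\lambda_M(\beta)$, and for $a_1,a_2$ the integers nearest to $q\alpha/2\pi$ and $q\beta/2\pi$. Then $q$ is a continued fraction denominator of $\beta/2\pi$, the hypotheses of Theorem \ref{P1} hold, and $\rho\asymp\lambda_M(\beta)\leqslant1$.

\begin{lemma}\label{L1}
\begin{enumerate}
\item[(a)] Let $\zeta_M\to\zeta$. If $\zeta\notin\pi\mathbb Q^2$, then $T_M(\zeta_M)=o(\sqrt M)$. If $|S_M(\zeta_M)|/M\to1$, then $u_\zeta\equiv1$ and $\mathrm{diag}(M,M^2)(\zeta_M-\zeta)\to0$.
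\item[(b)] Always $T_M(\zeta)\ll\lambda_M(\beta)^{-1/2}$. If $\|q\alpha/2\pi\|\geqslant c>0$ for all continued fraction denominators $q$ of $\beta/2\pi$, then $T_M(\zeta)\ll_c\lambda_M(\beta)^{1/2}$.
\item[(c)] If $\zeta$ is uniform on $[0,2\pi]^2$, then $P(T_M>R)\ll R^{-6}$, uniformly in $M$.
\item[(d)] There are constants $h_0\in(0,1/4)$ and $C_0$ such that, if $\cG\ne0$, $h_0\leqslant|h|\leqslant4h_0$ and $M\geqslant C_0q$, then
\[
T_M(\zeta)^2\asymp|\Theta_M(g;\zeta)|^2\asymp\big|\Im[\Theta_M(g;\zeta)\overline{\Theta_M(1;\zeta)}]\big|\asymp M/q.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use the standard representation in (a)--(c).

(a) If $T_M\gg\sqrt M$ along a subsequence, then $q(1+|h|)$ is bounded there by \eqref{arc}. Along a further subsequence $h$ converges and $2\pi(a_1,a_2)/q$ is constant, hence equal to $\zeta$. This proves the first claim. If $|S_M|/M\to1$, then in the limit $|\cG|/q=|I(1;h)|=1$. So $u_\zeta\equiv1$ and $h=0$.

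(b) The first bound follows from $\sqrt{M/q}\,I^*(h)\ll\rho^{-1/2}$. Under the extra hypothesis, $|h_1|\geqslant2\pi cM/q$ and $|h_2|\leqslant2\pi\lambda_MM/q$. If $\lambda_M\leqslant c/4$, then $\sqrt{M/q}\,I^*(h)\ll\sqrt{q/M}\leqslant\sqrt{\lambda_M}$. Otherwise $\sqrt{M/q}\,I^*(h)\ll1\ll\sqrt{\lambda_M}$.

(c) For large $R$, the inequality $T_M>R$ forces $q(1+|h|)\ll M/R^2$. For each $q\ll M/R^2$ there are $O(q^2)$ centres, and each contributes an area $O(M^{-3}(M/(qR^2))^2)$. The total is $O(R^{-6})$.

(d) Since $\int g=0$ and $\int gw^\top$ is the identity, $I(g;h)=ih+O(|h|^2)$. Also $I(1;h)=1+O(|h|)$. In \eqref{arc} we have $|\cG|\asymp\sqrt q$ and $\rho\asymp q/M$. Choose $h_0$ small and then $C_0$ large.
\end{proof}

\begin{lemma}\label{L2}
For bounded $f$, $E\sup_\zeta|M^{-1}\sum_mf(m/M)X(m,1)u_\zeta(m)|^2\to0$.
\end{lemma}
\begin{proof}
For bounded noise, apply Hoeffding's inequality on a net of mesh $M^{-3}$ in $[0,2\pi]^2$. In general, split $X$ into a bounded centred part and a part of small variance, and apply the Cauchy--Schwarz inequality to the latter.
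\end{proof}

Let $\kappa$ be the largest of the numbers $T_M(\xi_j-\xi_l)/\sqrt M$ and $T_N(\eta_j-\eta_l)/\sqrt N$ over distinct signed indices, including $l=-j$. Then $\kappa\geqslant\max\{1/M,1/N\}$, and $\kappa\to0$ by Lemma \ref{L1}(a). Let $L_k'$ be $L_k$ with the axes exchanged, and put
\[
K_k=\sum_{|j|>k}c_j\Theta_M(1;\xi_j-\xi_k)\Theta_N(1;\eta_j-\eta_k),\qquad
b_k=\big(K_k-ic_k(\tfrac12,\tfrac13)(L_k+L_k'),\ L_k,\ L_k'\big).
\]

The next lemma describes one fit to the data $s_k+z$, where $z=r+d+X$. Here $r$ is either $0$ or $\sum_{j>k}s_j$. The term $d$ is a sum, over some indices $j\neq k$, of differences $s_j-\tilde s_j$, where $\tilde s_j$ is a chirp with scaled error at most $\varepsilon$. We assume $\varepsilon\leqslant\bar\varepsilon$ for a given sequence $\bar\varepsilon\to0$, and put $\Delta=\kappa\sqrt{MN}\,\varepsilon$.

\begin{lemma}\label{L3}
There is an asymptotically normal centred vector $W_k$, linear in $X$ and with middle block $Z_k$, for which the following hold. The random factors implicit in $o_P$ and $O_P$ are uniform in $d$, so $d$ may depend on the data.
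\begin{enumerate}
\item[(a)] If $r=0$, both fits satisfy $\sqrt{MN}\,e_k=W_k+o_P(1)+O_P(\Delta)$.
\item[(b)] If $r=\sum_{j>k}s_j$, the RC fit satisfies $\sqrt{MN}\,|e_k|=O_P(1+\cB+\Delta)$ and
\[
E_k=Z_k+L_k+\sqrt{N/M}\,Q_k+o_P(1+\cB)+O_P(\Delta).
\]
\item[(c)] If $r=\sum_{j>k}s_j$, the LS fit satisfies $\sqrt{MN}\,e_k=W_k+b_k+o_P(1+|b_k|)+O_P(\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Localisation.} Let $Y_n$ be the $n$th column of the data, $v_n=\frac2M\sum_mY_n(m)\overline{u_\xi(m)}$ and $\tau=S_M(2\xi)/M$. The projection of $Y_n$ on the two regressors is $P_\xi Y_n=\Re(\hat C_nu_\xi)$, where $\hat C_n+\bar\tau\overline{\hat C_n}=v_n$. The RC estimator of $\xi_k$ maximises
\begin{equation}\label{J}
J(\xi)=\frac2{MN}\sum_n|P_\xi Y_n|^2=\frac1N\sum_n\frac{|v_n|^2-\Re(\tau v_n^2)}{1-|\tau|^2}.
\end{equation}
The phase of $u_{2\xi}$ has second difference $4\beta$, which stays away from $2\pi\mathbb Z$ on $\Omega$. Grouping the terms in threes shows that $|\tau|$ is bounded away from one.

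First omit $d$ and $X$. Then $v_n=\sum_jc_ju_{\eta_j}(n)S_M(\xi_j-\xi)/M$, summed over the signed indices present. Let $\xi$ run through a sequence converging to some $\xi^*\in\Omega$. By Assumption \ref{A3}, at most one of the vectors $\xi_j-\xi^*$ and $2\xi^*$ lies in $\pi\mathbb Q^2$. By Lemma \ref{L1}(a), either $J\to0$, or
\[
J=|c_j|^2|S_M(\xi_j-\xi)/M|^2+o(1)
\]
for a single $j$. In particular $J(\xi_k)\to|c_k|^2$. This value can be approached only if $|j|=k$ and $u_{\xi_j-\xi^*}\equiv1$. The latter means that $\xi_j-\xi^*=\pi(a,b)$ with integers $a,b$ of equal parity, which in $\Omega$ forces $j=k$ and $\xi^*=\xi_k$. Lemma \ref{L1}(a) then gives $h:=\mathrm{diag}(M,M^2)(\xi-\xi_k)\to0$.

Since $|d|\ll\bar\varepsilon$, Lemma \ref{L2} shows that restoring $d$ and $X$ changes $J$ by $o_P(1)$, uniformly. Hence $h_k=o_P(1)$.

\emph{The Hessian.} Regard $J$ as a function of $h$ on $|h|\leqslant1$. Differentiation only inserts powers of $m/M$ in the sums. So $\tau\to0$ in $C^2$, and by Lemma \ref{L2} the average over $n$ of the squared $C^2$ norm of $v_n-c_ku_{\eta_k}(n)\overline{I(1;h)}$ is $o_P(1)$. Thus $J\to|c_k|^2|I(1;h)|^2$ in $C^2$, in probability. As $|I(1;h)|^2=1-h^\top Vh+O(|h|^3)$,
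\begin{equation}\label{newton}
h_k=\big(\Sigma_k+o_P(1)\big)\tfrac12\nabla J(0).
\end{equation}

\emph{The gradient.} Put $C_n=c_ku_{\eta_k}(n)$ and
\[
\phi_n(f)=\frac2M\sum_mf\Big(\frac mM\Big)z(m,n)\overline{u_{\xi_k}(m)},\qquad
\phi(f)=\frac1N\sum_n\overline{u_{\eta_k}(n)}\,\phi_n(f).
\]
Because the $\hat C_n$ are optimal, we may hold them fixed while differentiating the residual sum of squares. For $l=1,2$ this gives
\[
\tfrac12\partial_lJ(0)=\frac1N\sum_n\Im\Big[\overline{\hat C_n}\ \frac2M\sum_m\Big(\frac mM\Big)^l\big(Y_n-P_{\xi_k}Y_n\big)(m)\,\overline{u_{\xi_k}(m)}\Big].
\]
The residual in this formula is $z(\cdot,n)-\Re[(\hat C_n-C_n)u_{\xi_k}]$. The normal equation therefore yields the exact identity
\begin{equation}\label{grad}
\tfrac12\nabla J(0)=\frac1N\sum_n\Im\Big[\overline{\big(C_n+\phi_n(1)+\ell\phi_n(1)\big)}\,\big(\phi_n(w)+\ell'\phi_n(1)\big)\Big],
\end{equation}
where $\ell,\ell'$ are non-random real-linear maps of norm $O(\kappa)$ that do not depend on $n$.

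Split $\phi_n=\phi_n^r+\phi_n^d+\phi_n^X$. If $r\ne0$, then
\begin{equation}\label{phir}
\phi_n^r(f)=M^{-1/2}\sum_{|j|>k}c_ju_{\eta_j}(n)\Theta_M(f;\xi_j-\xi_k)=O(\kappa).
\end{equation}
Each column of $s_j-\tilde s_j$ has the form $\Re[F(m/M)u_{\xi_j}(m)]$ with $\|F\|_{C^1}\ll\varepsilon$, so $\phi_n^d(f)=O(\kappa\varepsilon)$. We multiply \eqref{grad} by $\sqrt{MN}$ and list all its terms.
\begin{itemize}
\item The terms containing $\phi^d$ total $O_P(\Delta)$.
\item The products of $C_n$ with $\phi^X$ give $\Sigma_k^{-1}Z_k+O_P(\kappa)$, where
\[
Z_k=\frac2{\sqrt{MN}}\sum_{m,n}g\Big(\frac mM\Big)X(m,n)\Im\Big[c_k^{-1}\overline{u_{\xi_k}(m)u_{\eta_k}(n)}\Big].
\]
By Lindeberg's theorem and $\kappa\to0$, $Z_k\xrightarrow d\mathcal N_2(0,2\sigma^2\Sigma_k)$.
\item By \eqref{phir}, the products of $C_n$ with $\phi^r$ give $\Sigma_k^{-1}L_k+O(\kappa\cT\cT')$. The error comes from $\ell'$, and we sum over $n$ before bounding it.
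\item The products of $\phi^r$ with itself give $\Sigma_k^{-1}\sqrt{N/M}\,Q_k+O(\kappa\cB)$, because the mean of $u_{\eta_j-\eta_l}(n)$ over $n$ is $O(\kappa)$ for $j\ne l$.
\item The products of $\phi^r$ with $\phi^X$ have mean zero and total variance $O(\kappa^2)$.
\item The product of $\phi_n^X$ with itself in \eqref{grad} is exactly the gradient of $M^{-1}|P_\xi X(\cdot,n)|^2$. The expectation of this function is $2\sigma^2/M$ for every $\xi$, so its gradient has mean zero. Its variance is $O(M^{-2})$ by Assumption \ref{A1}. The columns are independent, so these terms total $O_P(M^{-1/2})$.
\end{itemize}
With \eqref{newton}, this proves the expansion of $E_k$ in (b). If $r=0$, the terms involving $L_k$, $Q_k$ and $\cB$ are absent. The same argument applies to $h_k'$.

\emph{The LS fit.} Its criterion is \eqref{J} with a single term, in which $v=\frac2{MN}\sum Y_n(m)\overline{u_\xi(m)u_\eta(n)}$ and $\tau=S_M(2\xi)S_N(2\eta)/(MN)$. The localisation argument applies to each axis. The local limit is $|c_k|^2|I(1;h)I(1;h')|^2$, whose Hessian at zero is block diagonal. The identity \eqref{grad} holds with the single term formed from $c_k$ and $\phi$. Since $\phi(w)=o_P(1)$, it reads
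\[
\tfrac12\nabla_hJ(0)=\Im[\bar c_k\phi(w)]+o_P(|\phi(1)|).
\]
The main term, multiplied by $\sqrt{MN}\,\Sigma_k$, is $Z_k+L_k+O(\Delta)$. The gradient in $h'$ is symmetric.

\emph{The amplitude.} For either fit, $\hat c_k=(v-\bar\tau\bar v)/(1-|\tau|^2)$, with the whole-matrix $v$ and $\tau$ evaluated at $(h_k,h_k')$. As a function of $(h,h')$, this expression converges in $C^1$ to $c_k\overline{I(1;h)I(1;h')}$, in probability. Its value at zero is $c_k+\phi(1)+O(\kappa|\phi(1)|)$. Hence
\[
\hat c_k-c_k=\phi(1)-ic_k(\tfrac12,\tfrac13)(h_k+h_k')+o_P\big(|\phi(1)|+|h_k|+|h_k'|\big).
\]
Finally, $\sqrt{MN}\,\phi(1)$ is the sum of a linear noise term, an error $O(\Delta)$ and, if $r\neq0$, the term $K_k$. Let $W_k$ collect the linear noise terms of the three blocks; they are jointly asymptotically normal by Lindeberg's theorem. Since $|b_k|\asymp|K_k|+|L_k|+|L_k'|\ll\cT\cT'$, all three assertions follow.
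\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}:} Apply Lemma \ref{L3} for $k=1,\ldots,p$, with $d=\sum_{j<k}(s_j-\hat s_j)$. By induction, $\sqrt{MN}\,\varepsilon$ is $O_P(1+\cB)$ for RC and $O_P(1+\cT\cT')$ for LS. Since $\cB/\sqrt{MN}\leqslant2\kappa^2$, we have $\varepsilon=o_P(1)$. So the lemma applies with probability tending to one, for a slowly decreasing $\bar\varepsilon$. As $\kappa\to0$, the term $O_P(\Delta)$ is absorbed in the stated remainders. \qed

\section*{Appendix B}
By a \emph{logarithmic average} we mean an average over $M$ as in setting (i) of Theorem \ref{T2}.

\begin{lemma}\label{L4}
Let $f$ and $f_1,\ldots,f_4$ be real Riemann integrable functions on $[0,1]$. For uniform $\zeta$,
\begin{equation}\label{fourth}
E\,\Theta_M(f_1)\Theta_M(f_2)\overline{\Theta_M(f_3)\Theta_M(f_4)}\longrightarrow\int f_1f_3\int f_2f_4+\int f_1f_4\int f_2f_3.
\end{equation}
For almost every $\zeta$, the logarithmic average of $|\Theta_M(f;\zeta)|^2$ tends to $\int f^2$.
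\end{lemma}
\begin{proof}
The equations $m_1+m_2=m_3+m_4$ and $m_1^2+m_2^2=m_3^2+m_4^2$ force $\{m_1,m_2\}=\{m_3,m_4\}$. Orthogonality of characters gives \eqref{fourth}. It also gives $E|\Theta_M(f)|^2\to\int f^2$ and
\[
\mathrm{Cov}\big(|\Theta_M(f)|^2,|\Theta_{M'}(f)|^2\big)=O(M/M')\qquad(M\leqslant M').
\]
So the logarithmic average up to $M_*$ has variance $O(1/\log M_*)$. Apply the Borel--Cantelli lemma along $M_*=\lceil e^{l^2}\rceil$, and use the positivity of the summands between these values.
\end{proof}

\begin{lemma}\label{L5}
In both settings of Theorem \ref{T2}, $\cT$ and $\cT'$ are bounded in probability. The sums $\Theta_M(f;\xi_j-\xi_k)$ and $\Theta_N(f;\eta_j-\eta_k)$, for $|j|>k$ and $f\in\{1,x,x^2\}$, converge jointly in law to $\vartheta_j(f)$ and $\vartheta_j'(f)$.
\end{lemma}
\begin{proof}
Let $\mathbf x(t)$ be the point of $\mathcal X^{4(p-k)}$ with coordinates
\[
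x_j=\Gamma\mathsf n(\xi_j-\xi_k)\mathsf a_t,\qquad x_j'=\Gamma\mathsf n(\eta_j-\eta_k)\mathsf a_{t+\log\nu}.
\]
For compactly supported continuous test functions, a logarithmic average over $M$ may be replaced by a time average over $t=\log M$, and the rounding in $N$ has no effect.

\emph{Pairs.} The map $(\xi_j,\xi_k)\mapsto(\xi_j-\xi_k,-\xi_j-\xi_k)$ is invertible. So the pair $(x_j,x_{-j})$ ranges over a full unstable leaf of the mixing flow $\mathsf a_t\times\mathsf a_t$. In setting (ii) its law tends to $\mu\otimes\mu$, by the standard thickening argument. In setting (i), the Birkhoff generic points form a set of full measure that is invariant under the stable subgroup and the centraliser of the flow. This set therefore contains almost every point of every unstable leaf. The same holds for $(x_j',x_{-j}')$.

The laws of $\mathbf x$ are consequently tight. Let $\mu_*$ be a limit point.

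\emph{Invariance.} Fix $j>k$. Let $U_s$ multiply $(x_j,x_{-j})$ on the right by $(\mathsf n(0,s),\mathsf n(0,-s))$ and leave the other coordinates alone. Applying $U_s$ to $\mathbf x(t)$ is the same as adding $se^{-2t}$ to $\beta_j$. In setting (ii) this changes the density by $o(1)$ in $L^1$, so $\mu_*$ is $U_s$-invariant.

In setting (i) we use an argument of Chaika and Eskin \cite{CE}. Let $F$ be smooth with compact support, and regard $\Phi_t=F(\mathbf x(t))$ as a function of $\beta_j$. It is bounded and has Lipschitz constant $O(e^{2t})$. Put
\[
D_t(\beta_j)=\Phi_t(\beta_j+se^{-2t})-\Phi_t(\beta_j).
\]
For $0\leqslant t'\leqslant t$, a change of variable moves the difference from $\Phi_t$ to $D_{t'}$. On any bounded interval this gives $\int D_tD_{t'}\,d\beta_j=O(e^{-2(t-t')})$. Hence $t_*^{-1}\int_0^{t_*}D_t\,dt$ has mean square $O(1/t_*)$. It tends to zero almost everywhere, by the Borel--Cantelli lemma along $t_*=l^2$ and boundedness. Taking countably many $F$ and $s$, we find that for almost all parameters every $\mu_*$ is $U_s$-invariant.

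\emph{Independence.} The flow $U_s$ on the pair is a product of mixing flows, so it is ergodic for $\mu\otimes\mu$. Condition $\mu_*$ on an event of positive probability in the other coordinates. The resulting law of the pair is invariant and absolutely continuous with respect to $\mu\otimes\mu$, hence equal to it. So each pair is independent of all the other coordinates. The primed pairs are treated in the same way, and $\mu_*$ is the product measure. By Theorem \ref{P3}(b), the asserted convergence holds for weights in $C_c^\infty(0,1)$.

\emph{Sharp cut-offs.} Approximate $f$ in $L^2$ by $\tilde f\in C_c^\infty(0,1)$. The sum with weight $f-\tilde f$ is small in probability. In setting (i) this follows from Lemma \ref{L4}. In setting (ii) it follows from the second moment under the uniform law and absolute continuity. Theorem \ref{P3}(c) controls the same approximation in the limit.

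\emph{Boundedness of $\cT$ and $\cT'$.} In setting (ii) use Lemma \ref{L1}(c). In setting (i) use Lemma \ref{L1}(b). Indeed, by the ergodic theorem on the modular surface, for almost every $\beta$ the logarithmic density of $\{M:\lambda_M(\beta)<c\}$ tends to zero with $c$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}:} Given $M$ and the parameters, $L_k$ and $Q_k$ are non-random. The limit law of $Z_k$ does not depend on the non-linear parameters. Parts (a) and (d) therefore follow from Theorem \ref{T1}, Lemma \ref{L5} and dominated convergence. For (d), note that Lemma \ref{L1}(c) bounds $\cT'$ in probability for any $N$.

(b) By Lemma \ref{L1}(c), moments of order less than six pass to the limit. So the fourth moments of $\vartheta$ are given by \eqref{fourth}. Let $Y=\vartheta(g)\overline{\vartheta(1)}$. Since $\int g=0$ and $\int gg^\top=V^{-1}$,
\[
EY=0,\qquad EY\bar Y^\top=V^{-1},\qquad EYY^\top=0.
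\]
The same three identities hold for $\vartheta(g)\vartheta'(1)$, by independence and rotation invariance. In both cases the imaginary part has covariance $V^{-1}/2$.

Terms with different $j$ are independent, and $\mathcal L_k$ is uncorrelated with $\mathcal Q_k$ because $E\vartheta_j'(1)=0$. Summing over $j$ and $-j$ gives the stated matrices.

(c) Lemma \ref{L1}(c) gives the upper bounds in
\begin{equation}\label{tails}
P(|\vartheta(g)|>R)\asymp R^{-6},\qquad P(|\Im Y|>R^2)\asymp R^{-6}.
\end{equation}
For the lower bounds, fix a large $R$. Consider the regions $h_0\leqslant|h|\leqslant4h_0$ around the centres $2\pi(a_1,a_2)/q$, with $q\leqslant M/R^2$ odd and $\gcd(a_2,q)=1$. They are disjoint, since distinct fractions $a_2/q$ differ by at least $R^4/M^2$, and for fixed $q$ the fractions $a_1/q$ differ by at least $R^2/M$. For large $M$ their total area is
\[
\gg M^{-3}\sum_{q\leqslant M/R^2,\ q\text{ odd}}q\,\varphi(q)\gg R^{-6},
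\]
where $\varphi$ is Euler's function. Apply Lemma \ref{L1}(d) on these regions and let $M\to\infty$. This proves \eqref{tails}.

Each term of $\mathcal L_k$ is formed from a product of independent factors, so it has all moments of order less than six. Its sixth moment is infinite by \eqref{tails} and the rotation invariance of $\vartheta'(1)$. The terms and $Z$ are independent, which proves the claim for LS. Likewise $\mathcal Q_k$ is a sum of independent terms with tails $\asymp R^{-3}$. Adding $Z+\mathcal L_k$, which has a finite fourth moment, does not change this order. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}:} \emph{Upper bounds.} Give the non-linear parameters the uniform law on the torus. Then $\cT$ and $\cT'$ are independent. By Lemma \ref{L1}(c), each of $\cT$, $\cT'$ and $\cT\cT'$ has bounded moments of every order below six. By the Borel--Cantelli lemma along $M=2^l$, all three are almost surely $O((\log M)^s)$ for every $s>1/6$. The intermediate $M$ are covered because $\sqrt M\,T_M$ is non-decreasing. Theorem \ref{T1} gives both upper bounds.

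\emph{A sequence of bad sizes.} Let $\zeta=\xi_{k+1}-\xi_k$ satisfy Theorem \ref{P2}. Choose $M_0\to\infty$ such that $R=|\Theta_{M_0}(1;\zeta)|$ satisfies $R/(\log M_0)^{1/6}\to\infty$. Take the standard representation at $M_0$, and put $h(t)=2\pi(t\theta_1,t^2\theta_2)$. By \eqref{arc},
\[
\cG\ne0,\qquad R^2\ll\frac{M_0}{q\,(1+|h(M_0)|)}.
\]
Let $M$ be the least positive integer with $|h(M)|\geqslant h_0$. It exists because $\zeta\notin\pi\mathbb Q^2$. If $M\leqslant M_0$, then $|h(M_0)|\geqslant h_0M_0/M$. So in all cases
\[
M/q\gg R^2\max\{1,M/M_0\}.
\]
It follows that $M\to\infty$ and $(M/q)/(\log M)^{1/3}\to\infty$. Also $|h(M)|\leqslant4h_0$ by minimality. Lemma \ref{L1}(d) now provides a sequence $M_i$, depending only on $\zeta$, along which $t_i=T_{M_i}(\zeta)$ satisfies
\begin{equation}\label{bad}
\frac{t_i}{(\log M_i)^{1/6}}\to\infty,\qquad|\Theta_{M_i}(g;\zeta)|\asymp t_i,\qquad
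\big|\Im[\Theta_{M_i}(g;\zeta)\overline{\Theta_{M_i}(1;\zeta)}]\big|\asymp t_i^2.
\end{equation}

\emph{Excluding cancellation.} Keep $\zeta$ fixed. Suppose that $E_k^{\LS}=O_P((\log M)^{1/6})$, or that $E_k^{\RC}=O_P((\log M)^{1/3})$, on a set $F$ of positive measure of the remaining non-linear parameters. Draw these uniformly from $F$.

Apart from $\pm\zeta$, every difference entering $\cT$ or $\cT'$ then has a bounded density. So the corresponding sums are bounded in probability, by Lemma \ref{L1}(c). As in Lemma \ref{L5}, $\Theta_{N_i}(1;\eta_{k+1}-\eta_k)$ converges in law to $\vartheta(1)$, which is rotation invariant and not identically zero. Hence there is $c>0$ such that, for all large $i$, the following event has probability at least $c$: all those other values of $T$ are at most $1/c$, and
\[
\Big|\Im\Big[\frac{c_{k+1}}{c_k}\Theta_{M_i}(g;\zeta)\Theta_{N_i}(1;\eta_{k+1}-\eta_k)\Big]\Big|\geqslant ct_i.
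\]
By Fatou's lemma, this event occurs infinitely often at some point of $F$. Along that subsequence, \eqref{bad} gives
\[
|L_k|\asymp t_i,\qquad|Q_k|\asymp t_i^2,\qquad\cT\cT'\ll t_i,\qquad\cB\ll t_i^2.
\]
By Theorem \ref{T1}, $|E_k^{\LS}|\gg t_i$ and $|E_k^{\RC}|\gg t_i^2$ with probability tending to one. This contradicts the choice of $F$. Fubini's theorem completes the proof. \qed

\section*{Appendix C}
We need a form of the Hardy--Littlewood lower bound that locates the scale at which it is attained.

\begin{lemma}\label{L6}
Let $\lambda_M(\beta)\geqslant c>0$, with $M$ large in terms of $c$, and let $f$ be $1$ or $x-\frac12$. For every $\alpha$ there is $M'\asymp_cM$ with $|\Theta_{M'}(f;\zeta)|\gg_c1$.
\end{lemma}
\begin{proof}
Dirichlet's theorem gives a reduced fraction $a/q$ with $q\leqslant2M/c$ and $|q\beta/2\pi-a|\leqslant c/(2M)\leqslant1/q$. The hypothesis forces $q\geqslant cM$. Every point of $\mathbb R/2\pi\mathbb Z$ is then within $6\pi/q$ of a point $2\beta t$ with $t$ an integer and $q\leqslant t<2q$.

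Let $1\leqslant H\leqslant q/40$ and $U(x)=\sum_{m\leqslant H}u_\zeta(m)e^{imx}$. Parseval's identity gives $\sup|U|\geqslant\sqrt H$, and Bernstein's inequality gives $\sup|U'|\leqslant H\sup|U|$. So for some such $t$,
\[
|S_{t+H}(\zeta)-S_t(\zeta)|=|U(2\beta t)|\geqslant\tfrac12\sqrt H.
\]
Taking $H=\lfloor q/40\rfloor$ proves the case $f=1$.

For $f=x-\frac12$, we have
\[
\sqrt t\,\Theta_t(f;\zeta)=\tfrac12S_t(\zeta)-\frac1t\sum_{m<t}S_m(\zeta).
\]
By Lemma \ref{L1}(b), $S_m\ll_c\sqrt q$ for $m\leqslant3q$. So the last term changes by $O_c(H/\sqrt q)$ between $t$ and $t+H$, while the first changes by at least $\sqrt H/4$. Take $H=\lfloor c'q\rfloor$ with $c'$ small.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T4}:} We first show that, along any sequence of sizes,
\begin{equation}\label{crit}
\text{sequential LS is efficient}\iff b_k\to0\text{ for all }k.
\end{equation}
If $b_1,\ldots,b_{k-1}\to0$, then Lemma \ref{L3}(c) and induction give $\Delta=o_P(1)$ at stage $k$. Hence $\sqrt{MN}\,e_k=W_k+b_k+o_P(1+|b_k|)$. If $b_k\to0$, this has the limit law of $W_k$. Otherwise, along a subsequence, $b_k$ has a non-zero limit or diverges, and the law is shifted or not tight. This proves \eqref{crit}.

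(a) There are $k<|j|$ and arbitrarily large scales at which both $\lambda(\beta_j-\beta_k)$ and $\lambda(\delta_j-\delta_k)$ are bounded below. Applying Lemma \ref{L6} on each axis gives a balanced sequence along which $|\Pi_j|\gg1$, where
\[
\Pi_l=\Theta_M(1;\xi_l-\xi_k)\,\Theta_N(1;\eta_l-\eta_k).
\]
Now $K_k=\sum_{l>k}(c_l\Pi_l+\bar c_l\Pi_{-l})$. The amplitudes for which $K_k\to0$ form a real linear subspace. If it were the whole space, taking $c_{|j|}=1$ and $c_{|j|}=i$ with the other amplitudes zero would give $\Pi_{\pm j}\to0$. So it is a null set, and \eqref{crit} applies.

(b) Choose $\alpha_1,\ldots,\alpha_p$ successively, each in a prescribed interval. By Theorem \ref{P4}(b), there are uncountably many choices of $\alpha_j$ for which all the vectors $\xi_j\pm\xi_k$ with $k<j$ satisfy the extra hypothesis of Lemma \ref{L1}(b). Assumption \ref{A3} excludes only countably many of them. Choose the $\gamma_j$ in the same way. Along a balanced sequence, \eqref{cond} then gives
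\[
|b_k|\ll\sum_{|j|>k}\big(\lambda_M(\beta_j-\beta_k)\,\lambda_M(\delta_j-\delta_k)\big)^{1/2}\to0,
\]
and \eqref{crit} applies.

(c) For a fixed non-zero rational number $\beta$, multiplying $q$ by its numerator or denominator shows that $\lambda_M(\beta)\asymp\lambda_M(1)$. Since $\pi$ is irrational, $\lambda_M(1)\geqslant1/2$ infinitely often. So \eqref{cond} fails, and (a) covers LS.

At sizes comparable to these scales, $\cT$ and $\cT'$ are bounded by Lemma \ref{L1}(b). Lemma \ref{L6} gives a balanced sequence of such sizes with
\[
|\Theta_M(g;\xi_2-\xi_1)\,\Theta_N(1;\eta_2-\eta_1)|\gg1.
\]
Pass to a subsequence on which $N/M$ and all the sums in $L_1$ and $Q_1$ converge. Then $|c_1|^2(L_1+\sqrt{N/M}\,Q_1)$ converges to a polynomial in the amplitudes and their conjugates. Its coefficient of $c_2\bar c_1$ is non-zero, so it vanishes only on a null set. Off that set, Theorem \ref{T1} shows that $E_1^{\RC}$ has a normal limit with non-zero mean. \qed

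\medskip
\noindent\textbf{Proof of Theorem \ref{T5}:} By Theorem \ref{T1}, we can choose $\bar\varepsilon\to0$ such that $\bar\varepsilon\sqrt{MN}\to\infty$ and, with probability tending to one, all the scaled errors after Step 1 are at most $\bar\varepsilon$.

Every later fit has $r=0$. By the uniformity in Lemma \ref{L3}(a), there is a single random variable $C\geqslant1$, bounded in probability, such that every such fit satisfies
\[
|e_k|\leqslant C\max\{(MN)^{-1/2},\ \kappa\varepsilon\}
\]
whenever the current errors of the other components are at most $\varepsilon\leqslant\bar\varepsilon$. With probability tending to one, $C\kappa\leqslant1/3$ and $C(MN)^{-1/2}\leqslant\bar\varepsilon$.

On this event the errors never exceed $\bar\varepsilon$. Each sweep divides the largest error by three until it is at most $C(MN)^{-1/2}$, and it then stays below that level. This happens before the last sweep. In the last sweep, therefore, $\Delta=O_P(\kappa)$, and $\sqrt{MN}\,e_k=W_k+o_P(1)$. By Lemma \ref{L3}(a) with $d=0$, this is the expansion of the one-component LSE.

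For the second assertion, Lemma \ref{L1}(c) and the Borel--Cantelli lemma give $T_M(\zeta)\ll\log M$ for almost every $\zeta$. Hence, for almost all parameters and along balanced sequences, $\cB\ll(\log M)^2$ and $\kappa\ll M^{-1/2}\log M$. So $\Delta=O_P(\kappa(1+\cB))=o_P(1)$ throughout the first sweep. \qed

\end{document}
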